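# Multi-Armed Bandits with 1-bit Feedback: The Price of Quantization for All Monotone Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best-arm identification when each reward is reported with only $b$ bits and the arms are ranked by an arbitrary objective that respects stochastic dominance, such as a quantile, the mean, CVaR, or a distortion risk measure. Lau and Scarlett showed that, for quantiles, one bit is nearly as good as the full reward. We prove that this holds, up to logarithmic factors, for every such objective and every instance. We also determine the worst-case loss. For two arms and small error probability, it is a factor of $\Theta(1+2^{-b}\log^3T)$, where $T$ is the unquantized complexity of the instance. The same upper bound holds for any number of arms under a regularity condition. Thus one bit costs $\log^3T$, and $3\log_2\log T\pm O(1)$ bits are necessary and sufficient for a constant-factor loss. Our algorithm uses interval queries, while our lower bound covers all adaptive quantizers. With threshold queries the worst-case loss is $\Theta(\sqrt T)$, and without monotonicity it is unbounded.

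## 1 Introduction

In best-arm identification (BAI), a learner samples from several unknown reward distributions in order to find the best one. Applications often depart from the classical formulation in two ways:

(i) the arms are ranked by a risk-sensitive objective instead of the mean;

(ii) the rewards are observed by remote agents, who can send only a few bits about each observation.

Lau and Scarlett (2025) combined these features. For the quantile objective, they showed that 1-bit feedback has little effect on the sample complexity, and they suggested that quantiles may be easier to handle under quantization than the mean. Quantiles do look special, since comparing one with a number $x$ only involves the bit $\mathbf 1\{R\le x\}$. A general risk measure depends nonlinearly on the whole distribution.

This raises the question of which objectives tolerate quantization, and at what price. We show that *monotonicity* suffices: it is enough that raising the rewards never lowers the objective. No continuity, convexity or formula for the objective is needed. We then find the worst-case price over this class for every message length. The results are summarized in Section 2.2.

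### 1.1 Related Work

**Communication-constrained bandits.** Vial et al. (2020) and Hanna et al. (2022) study mean regret with quantized rewards. For means with finite variance, one bit costs a single logarithmic factor, both in estimation (Lau and Scarlett, 2026) and in BAI (Luong et al., 2026). Like the quantile result, these concern one particular objective. For testing between two *known* distributions, the worst-case price of $b$ bits is $1+2^{-b}\log T$ (Pensia et al., 2024; see also Bhatt et al., 2021).

**General objectives without quantization.** Cassel et al. (2018) treat general risk criteria under regularity assumptions, and Agrawal et al. (2021) treat tail-risk measures. The Hellinger modulus as a measure of difficulty is due to Donoho and Liu (1991). We take from Guo et al. (2019, 2021) the idea of handling monotone problems through a stochastically shifted distribution that is Hellinger-close to the truth. Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) use this idea for semi-bandits. All of these works observe exact samples.

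**Distribution estimation from restricted feedback.** Cubic rates for threshold feedback are familiar from posted pricing (Kleinberg and Leighton, 2003; Paes Leme et al., 2023), and our threshold bounds adapt those ideas. Haar expansions on a fixed tree are standard for private range queries (Cormode et al., 2019). Our tree is learned from the data, and its nodes are sampled unevenly. Our $b$-bit lower bound combines the trace argument of Barnes et al. (2020) and Acharya et al. (2020) with the discrete Hilbert kernel, the classical witness for triangular truncation (Kwapień and Pełczyński, 1970).

## 2 Problem Setup and Contributions

### 2.1 Problem Setup

**Arms and objectives.** Rewards lie in a known set $\mathcal X\subset\mathbb R$ of size $n\ge2$. An instance $\nu=(P_1,\dots,P_K)$ consists of $K\ge2$ distributions on $\mathcal X$. We write $F_P$ for the CDF of $P$ and $Q_P$ for its lower quantile function. We write $P\preceq G$ if $F_P\ge F_G$ everywhere. The learner knows a real-valued objective $\rho$, assumed to be *monotone*:
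$$P\preceq G\implies\rho(P)\le\rho(G).$$
Examples include quantiles, expected utilities, CVaR, expectiles, distortion risk measures, and optimal posted-price revenue.

**Communication constraint.** At time $t$, the learner uses the past to choose an arm $a_t$ and a possibly randomized quantizer $W_t$ with at most $2^b$ outputs. A memoryless agent draws a fresh reward $R$ from the arm and returns the quantizer's output. For $b=1$, two special cases are the *threshold query* "Is $R\le y$?" and the *interval query* "Is $y<R\le y'$?". An *unquantized* algorithm sees $R$ itself.

**Reliability.** An algorithm stops at a time $\tau\le\infty$ and names an arm. It is *$\delta$-reliable* if, on every instance, the probability that it stops and names an arm that is not strictly better than all the others is at most $\delta$. We denote the strictly best arm, when there is one, by $k^*$. We count arm pulls only, not computation. Logarithms are natural unless marked, and all implied constants are absolute.

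**Remark 1 (Real-valued rewards).** Our upper bounds are logarithmic in $n$. Suppose that rewards lie in $[0,\lambda]$ and $\rho$ commutes with translations. Rounding down to multiples of $\epsilon$ lowers $\rho$ by at most $\epsilon$ and gives $n=O(\lambda/\epsilon)$. Allowing slack $\epsilon$ in the stopping rule below then returns a $2\epsilon$-optimal arm, and can only shorten the run.

**Arm gaps.** Let $H^2(P,G)=\frac12\sum_x(\sqrt{P(x)}-\sqrt{G(x)})^2$, and define
$$\rho^+_\Delta(P)=\sup_{H(P,G)\le\Delta}\rho(G),\qquad \rho^-_\Delta(P)=\inf_{H(P,G)\le\Delta}\rho(G).$$
A vector $(\Delta_k)\in(0,1]^K$ is *separating* for $\nu$ if
$$\rho^-_{\Delta_{k^*}}(P_{k^*})>\rho^+_{\Delta_k}(P_k)\quad\text{for all }k\ne k^*.$$
The *complexity* $T=T(\nu)\in[K,\infty]$ is the infimum of $\sum_k\Delta_k^{-2}$ over separating vectors. The quantities $\rho^\pm_\Delta$ replace the shifted quantiles $Q(q\pm\Delta)$ in the gaps of Lau and Scarlett (2025).

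### 2.2 Summary of Contributions

- We give a $b$-bit algorithm that, for every monotone objective and every instance, uses
$$O\Big(T\big(1+2^{-b}\log^3T\big)\big(\log(n/\delta)+\log^2T\big)\Big)$$
pulls with probability at least $1-\delta$ (Theorem 5). Its main component is a distribution estimator that does not depend on the objective (Theorem 3).
- We show that $T$ bounds from below the cost of unquantized algorithms on every instance, up to constants and an additive $O(K)$ (Theorem 6). Hence one bit always suffices up to logarithmic factors.
- We show that the factor $1+2^{-b}\log^3T$ is unavoidable, for every $b$, for a single simple objective (Theorem 7 and Corollary 8).
- We show that threshold queries, which suffice for quantiles, lose a factor of $\Theta(\sqrt T)$ in the worst case. Monotonicity cannot be dropped (Remark 9).

## 3 Algorithm and Upper Bound

### 3.1 Description of the Algorithm

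Learning a distribution in Hellinger distance takes a number of samples linear in $n$, even without quantization. For monotone objectives, a weaker kind of approximation is enough.

**Definition 2 (Closeness).** A distribution $\hat P$ is *$\Delta$-close* to $P$ if there exist $P^-\preceq\hat P\preceq P^+$ with $H(P^-,P)\le\Delta$ and $H(P^+,P)\le\Delta$.

**Theorem 3 (Estimation subroutine).** *Let $\Delta,\delta\in(0,\frac12]$ and $\ell=\log(2/\Delta)$. For each $b\ge1$ there is a $b$-bit procedure $\mathtt{DistEst}(\Delta,\delta)$ that pulls an arm*
$$O\Big(\Delta^{-2}\big(1+2^{-b}\ell^3\big)\big(\log(n/\delta)+\ell^2\big)\Big)$$
*times and, with probability at least $1-\delta$, returns a distribution that is $\Delta$-close to the arm's distribution. For $b=1$ it uses only interval queries. A version with threshold queries has the same guarantee and uses $O(\Delta^{-3}\log\frac n{\Delta\delta})$ pulls.*

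The proof is in Appendix A. The procedure first learns a binary tree of intervals, each with about half the mass of its parent. It then estimates how the mass of each node divides between its children. Queries to light nodes have small variance, so deep levels cost no more than shallow ones.

A CDF value is a sum over $O(\ell)$ levels. This costs one factor of $\ell$ for sampling all the levels, and another for their accumulated variance. The third factor arises because closeness requires finer accuracy in the tails, at each of $O(\ell)$ dyadic scales.

The outer loop is a variant of LUCB (Kalyanakrishnan et al., 2012).

> **Algorithm 1 (Main algorithm).**
>
> Each arm $k$ starts with $\mathrm{LCB}(k)=-\infty$ and $\mathrm{UCB}(k)=\infty$, and has its own process, which can be paused between pulls. For $r=1,2,\dots$, the process obtains $\hat P_{k,r}$ from $\mathtt{DistEst}(2^{-r},\delta/(2Kr^2))$ and then sets
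> $$\mathrm{LCB}(k)=\rho^-_{2^{-r}}(\hat P_{k,r}),\qquad \mathrm{UCB}(k)=\rho^+_{2^{-r}}(\hat P_{k,r}).$$
> Repeat:
> 1. Let $a$ and $a'$ be the arms with the largest and second largest UCB.
> 2. If $\mathrm{LCB}(a)>\mathrm{UCB}(a')$, return $a$.
> 3. Otherwise, advance the processes of $a$ and $a'$ by one pull each.

Give each arm its own infinite stream of rewards and random bits, so that every $\hat P_{k,r}$ is defined. Let $E$ be the event that $\hat P_{k,r}$ is $2^{-r}$-close to $P_k$ for all $k$ and $r$. Theorem 3 and a union bound give $\mathbb P(E)\ge1-\delta$.

### 3.2 Anytime Confidence Bounds

**Lemma 4.** *If $\hat P$ is $\Delta$-close to $P$, then every monotone $\rho$ satisfies*
$$\rho^-_{2\Delta}(P)\le\rho^-_\Delta(\hat P)\le\rho(P)\le\rho^+_\Delta(\hat P)\le\rho^+_{2\Delta}(P).$$

*Proof.* If $A\preceq B$, the quantile coupling gives a Markov kernel $\mathsf K$ that never moves a point downward and satisfies $A\mathsf K=B$. Kernels do not increase $H$.

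First take such a kernel with $P^-\mathsf K=\hat P$. Then $P\preceq P\mathsf K$ and $H(P\mathsf K,\hat P)\le H(P,P^-)\le\Delta$. This gives the third inequality.

Next take one with $\hat P\mathsf K=P^+$. If $H(G,\hat P)\le\Delta$, then $G\preceq G\mathsf K$ and $H(G\mathsf K,P)\le H(G\mathsf K,P^+)+\Delta\le2\Delta$. This gives the fourth inequality. The first two follow by reversing the order. ∎

### 3.3 Correctness and Upper Bound

**Theorem 5 (Upper bound).** *Algorithm 1 is $\delta$-reliable. Let $(\Delta_k)$ be separating for $\nu$, and put $\ell_k=\log(2/\Delta_k)$. Under $E$, the number of pulls is*
$$O\Big(\sum_k\Delta_k^{-2}\big(1+2^{-b}\ell_k^3\big)\big(\log(nK/\delta)+\ell_k^2\big)\Big).$$
*With the threshold version of $\mathtt{DistEst}$, it is $O\big(\sum_k\Delta_k^{-3}\log\frac{nK}{\Delta_k\delta}\big)$.*

*Proof.* Under $E$, Lemma 4 gives $\mathrm{LCB}(k)\le\rho(P_k)\le\mathrm{UCB}(k)$ at all times. Any returned arm is therefore strictly best.

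Let $r_k$ be the least $r\ge1$ with $2^{1-r}\le\Delta_k$, and call arm $k$ *settled* once it has completed call $r_k$. Put $\theta=\max_{k\ne k^*}\rho^+_{\Delta_k}(P_k)$. By Lemma 4:

- a settled arm $k\ne k^*$ has $\mathrm{UCB}(k)\le\theta$;
- $\mathrm{UCB}(k^*)>\theta$ always, and $\mathrm{LCB}(k^*)>\theta$ once $k^*$ is settled.

If $a$ and $a'$ are both settled, then $a=k^*$ and the algorithm stops. So every execution of Step 3 pulls an unsettled arm. The total is at most twice the cost of calls $1,\dots,r_k$, summed over $k$. These costs grow geometrically in $r$, and $2^{-r_k}>\Delta_k/4$, so Theorem 3 gives both bounds. ∎

The bound in Section 2.2 follows by choosing a separating vector with $\sum_k\Delta_k^{-2}\le2T$ and using $K\le T$. For threshold queries, the same choice gives $O(T^{3/2}\log(nT/\delta))$.

## 4 Lower Bounds

From here on, $\delta\le1/100$.

### 4.1 Lower Bound for the Unquantized Variant

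For $\eta\in(0,\frac12]$, call $(\rho,\nu)$ *$\eta$-regular* if at least one of the following holds:

- $\rho(P)$ depends only on the restriction of $Q_P$ to $[\eta,1-\eta]$;
- every arm puts mass at least $\eta$ on both the smallest and the largest point of its support.

**Theorem 6 (Instance-wise benchmark).** *Fix a monotone $\rho$, an instance $\nu$, and any $\delta$-reliable unquantized algorithm.*

*(a) If $\mathbb P_\nu(\tau\le N)\ge\frac12$, then $T=O(K+N)$.*

*(b) If, with probability at least $1-\delta$, the algorithm stops having pulled each arm $k$ at most $N_k$ times, then $T=O\big(K+\sum_kN_k/\log(1/\delta)\big)$.*

*(c) If $\mathbb P_\nu(\tau\le N)\ge\frac12$ and $(\rho,\nu)$ is $\eta$-regular, then $T=O\big(K/\eta+N/\log(1/\delta)\big)$.*

The proof uses two-point arguments and is given in Appendix B.1. By Markov's inequality, one may take $N=2\mathbb E_\nu[\tau]$ in (a), in (c), and in the next theorem.

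### 4.2 Lower Bounds Under Quantization

Consider the benchmark-adjusted quantile
$$\rho_0(P)=\sup_{0<u\le1}\{Q_P(u)-u\},$$
a monotone risk measure of the kind introduced by Bignozzi et al. (2020).

**Theorem 7 (Quantized lower bounds).** *Let $K\ge2$ and $n=2^L$ for an integer $L\ge64$. There is an instance on $n$ points of $[0,1]$ for which, under $\rho_0$, the vector $\Delta_k\equiv(32n)^{-1/2}$ is separating and $T=\Theta(Kn)$. On this instance, any $\delta$-reliable $b$-bit algorithm with $\mathbb P_\nu(\tau\le N)\ge\frac12$ has*
$$N=\Omega\big(Kn\,(1+2^{-b}L^3)\log(1/\delta)\big).$$
*If it uses only threshold queries, then $N=\Omega(Kn^{3/2}\log(1/\delta))$.*

The proof is in Appendix B.2. In this instance, a bad arm becomes best if its CDF dips slightly at any one location. We spread the dip over $\Theta(L)$ length scales and hide it in one of $\Theta(L)$ tail scales. No quantizer with few outputs is sensitive to many of these perturbations. Both bounds match Theorem 5 when $\log(1/\delta)\ge\log K+L^2$.

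## 5 The Price of Quantization

Let $N_b$ be the least $N$ such that some $\delta$-reliable $b$-bit algorithm has $\mathbb P_\nu(\tau\le N)\ge1-\delta$. The algorithm may be tailored to $\nu$. Define $N_{\rm thr}$ for threshold queries and $N_\infty$ for unquantized rewards in the same way.

**Corollary 8.** *There is an absolute constant $C$ with the following property. Let $\rho$ be monotone and $\log(1/\delta)\ge\log n+\log^2T$. Suppose that either $K=2$ and $T\ge C$, or $(\rho,\nu)$ is $\eta$-regular and $T\ge CK/\eta$. Then*
$$\frac{N_b}{N_\infty}=O\Big(1+\frac{\log^3T}{2^b}\Big),\qquad\frac{N_{\rm thr}}{N_\infty}=O\big(\sqrt T\big),$$
*and Algorithm 1 attains these bounds without knowing $\nu$. Both bounds are tight, for all $b$, on the two-arm instances of Theorem 7.*

*Proof.* Part (b) or (c) of Theorem 6 gives $N_\infty=\Omega(T\log(1/\delta))$, and we compare this with Theorem 5. On the instances of Theorem 7, applying Theorem 5 with large $b$ gives $N_\infty=O(n\log(1/\delta))$. Since $T=\Theta(n)$ there, Theorem 7 gives tightness. ∎

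**Remark 9 (Monotonicity is needed).** Let the objective be the total variation distance from the uniform distribution. Appendix B.3 gives a two-arm instance with $T=O(1)$, $N_\infty=O(n+\log(1/\delta))$ and $N_b=\Omega(2^{-b}n\log(1/\delta))$. So without monotonicity, no function of $T$ bounds the price.

Two questions remain open. We do not know whether the terms $\log n$ and $\log^2T$ can be reduced, so the sharp price at constant $\delta$ is undetermined. Also, for many arms without regularity, Theorem 6(a,b) gives the bounds of Corollary 8 (for $T\ge CK$) only with an extra factor of $\min\{K,\log(1/\delta)\}$.

## Appendix A. Distribution Estimation Subroutine (Proof of Theorem 3)

Fix an integer $L\ge2$. We construct an estimate that is $O(2^{-L/2})$-close. Theorem 3 then follows with $L=2\log_2(1/\Delta)+O(1)$.

### A.1 Preliminaries

**Removing atoms.** Only the order of $\mathcal X$ matters, so take $\mathcal X=\{1,\dots,n\}$. Before each pull, the learner draws $V$ uniformly from $[0,1)$. Put $X=R-V$. Since the learner knows $V$, a threshold or interval query about $X$ is a query of the same kind about $R$.

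The map $x\mapsto\max(1,\lceil x\rceil)$ sends $X$ to $R$, preserves $\preceq$, and does not increase $H$. It therefore suffices to estimate the law of $X$. We call this law $P$ and its CDF $F$. It has density at most $1$ on $[0,n]$.

**Noisy binary search.** We use the following case of Gretta and Price (2023, Theorem 1.1). All our searches run over the grid $2^{-2L-8}\mathbb Z\cap[0,n]$.

**Proposition 10.** *Consider coins with unknown biases $p_1\le\dots\le p_m$, where $p_1\le\frac12\le p_m$. For $\gamma<\frac14$ and $\delta'<\frac12$, there is an algorithm using $O(\gamma^{-2}\log(m/\delta'))$ flips that, with probability at least $1-\delta'$, finds $i$ such that $[p_i,p_{i+1}]$ meets $(\frac12-\gamma,\frac12+\gamma)$.*

**A criterion for closeness.** The next lemma converts CDF errors into closeness.

**Lemma 11.** *Let $e_0,e_1,\dots\ge0$, with finitely many nonzero. Suppose that a distribution $\hat P$ on $[0,n]$ has a CDF $\hat F$ satisfying*
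$$|\hat F(x)-F(x)|\le e_0+\sum_{j\ge1}e_j\,\mathbf 1\{2^{-j}\le F(x)\le1-2^{-j}\}\quad\text{for all }x.$$
*Then $\hat P$ is $\Delta$-close to $P$, where $\Delta^2=2e_0+12\sum_{j\ge1}2^je_j^2$.*

*Proof.* Define the concave function $\phi(u)=\sum_{j\ge1}e_j\min\{1,2^ju,2^j(1-u)\}$ on $[0,1]$. Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$,
$$\|\phi'\|_2^2=2\sum_{i,j\ge1}(2^{i/2}e_i)(2^{j/2}e_j)2^{-|i-j|/2}\le12\sum_{j\ge1}2^je_j^2.$$
Let $\psi(u)=(u-\phi(u)-e_0)_+$. This function is convex, nonnegative and zero at $0$, so it is nondecreasing. Let $P^+$ have CDF $\psi\circ F$ on $[0,n)$, with the remaining mass, at most $e_0$, placed at $n$. The hypothesis gives $\psi\circ F\le\hat F$, so $\hat P\preceq P^+$.

The zero set of $\psi$ is an interval $[0,u_0]$, where $u_0\le\phi(u_0)+e_0\le\sqrt{u_0}\|\phi'\|_2+e_0$. Hence $u_0\le\|\phi'\|_2^2+2e_0$. Beyond $u_0$ we have $|1-\sqrt{\psi'}|\le|1-\psi'|=|\phi'|$. As $F(X)$ is uniform,
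$$2H^2(P,P^+)\le e_0+\int_0^1\big(1-\sqrt{\psi'}\big)^2\le3e_0+2\|\phi'\|_2^2.$$
Symmetrically, take $P^-$ with CDF $1-\psi(1-F)$ on $[0,n]$. ∎

**Probes.** Given an interval cut into two parts, a *probe* returns $+1$ if $X$ is in the left part, $-1$ if it is in the right part, and $0$ otherwise.

For $b\ge2$, one pull answers $2^{b-2}$ probes at once, because their cut points create at most $3\cdot2^{b-2}+1\le2^b$ cells.

For $b=1$, we pick one of the two parts by a fair coin and ask whether $X$ lies in it. We record $\pm2$ for a yes and $0$ for a no. This preserves the mean of the probe, and the law of its sign given that it is nonzero. It changes the range, the second moment and the probability of a nonzero answer by factors of $2$, which we absorb into constants.

Suppose that several jobs need $t_v$ successive probes each. Starting a waiting job whenever there is room completes all of them within
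$$\max_vt_v+4\cdot2^{-b}\sum_vt_v\tag{1}$$
pulls. This schedule is deterministic. Each job sees independent samples, although different jobs may share samples.

### A.2 Learning a Balanced Tree

For a binary string $v$, let $|v|$ be its length and $j(v)$ the length of its longest constant prefix. For $0\le j\le L$, set
$$D_j=\min\Big\{L,\Big\lceil\frac{L+j+\log_2L}2\Big\rceil\Big\}.$$
Then
$$D_j\ge\frac{L+j}2,\qquad 4^{D_j}\le4L\,2^{L+j},\qquad\sum_{j<L}2^j4^{-D_j}\le2\cdot2^{-L}.\tag{2}$$

The *internal nodes* are the strings $v$ of length less than $L$ with $|v|<D_{j(v)}$. They are closed under taking prefixes, and there are fewer than $2^L$ of them. The *leaves* are their remaining children. These are $0^L$, $1^L$, and the strings with $1\le j(v)<L$ and $|v|=D_{j(v)}$. At most $2^{i+1}$ strings have $j(v)=j$ and $|v|=j+i$.

Let $I_v\subseteq[0,1]$ be the dyadic interval with address $v$. We learn corresponding intervals $J_v$, depth by depth, starting from $J_\varnothing=(0,n]$. Each internal $J_v$ is to be cut into $J_{v0}$ and $J_{v1}$ so that
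$$\Big|\frac{P(J_{v0})}{P(J_v)}-\frac12\Big|\le\gamma_v:=\frac{2^{-(D_{j(v)}-|v|)/4}}{100}.\tag{3}$$
Along any path from the root, the $\gamma_v$ of constant strings sum to at most $\frac1{100}\sum_{h\ge1}2^{-h/8}$, by (2). The others sum to at most $\frac1{100}\sum_{h\ge1}2^{-h/4}$. The total is below $0.17$. So if (3) holds at all proper prefixes of $v$, then
$$\tfrac12\,2^{-|v|}\le P(J_v)\le2\cdot2^{-|v|}.\tag{4}$$

To achieve (3), probe $J_v$ cut at a grid point $y$. A nonzero answer is a flip of a coin with bias $P(X\le y\mid X\in J_v)$. By (4), adjacent biases differ by at most $2^{-L-8}\le\gamma_v/2$. Proposition 10 with tolerance $\gamma_v/2$ therefore finds a valid cut.

Put $\Lambda=\log(n/\delta)+L^2$ and $M=2^L\Lambda$. With $\delta'=\delta2^{-L-2}$, the search needs $O(\gamma_v^{-2}\Lambda)$ flips. By (4) and the Chernoff bound, a fixed budget of
$$s_v=O\big(2^{|v|}\gamma_v^{-2}\Lambda\big)=O\big(2^{(|v|+D_{j(v)})/2}\Lambda\big)$$
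probes supplies these flips except with probability $\delta'$. A search that runs out returns an arbitrary cut. By induction on the depth and a union bound, (3) holds everywhere with probability at least $1-\delta/2$.

To count pulls, apply (1) at each depth. The maxima sum to $O(\sum_{d<L}2^{(d+L)/2}\Lambda)=O(M)$. For each $j$, (2) gives
$$\sum_{v:\,j(v)=j}s_v=O\Big(\Lambda\sum_{d<D_j}2^{d-j}2^{(d+D_j)/2}\Big)=O\big(\Lambda\,2^{-j}4^{D_j}\big)=O(LM).$$
This phase thus uses $O(M(1+2^{-b}L^2))$ pulls.

### A.3 Estimating the CDF

Condition on a tree satisfying (4). For internal $v$, let
$$\chi_v=\mathbf 1_{J_{v0}}-\mathbf 1_{J_{v1}},\qquad c_v=\mathbb E\chi_v(X),\qquad\sigma_v(u)=2^{|v|}\int_0^u(\mathbf 1_{I_{v0}}-\mathbf 1_{I_{v1}}).$$
Thus $\sigma_v$ is a tent of height $\frac12$ over $I_v$. If $u$ is an endpoint of a leaf interval $I_w$, let $y_u$ be the corresponding endpoint of $J_w$. Spread the mass $P(J_w)$ uniformly over $I_w$ for each leaf $w$. Integrating the Haar expansion of this density gives
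$$F(y_u)=u+\sum_vc_v\sigma_v(u).\tag{5}$$

**The estimator.** Put $\kappa_v=1+2^{|v|-j(v)}/L$. Probe each internal node $t_v=\lceil M/\kappa_v\rceil$ times at its learned cut, and let $\hat c_v$ be the average answer. We have $\max_vt_v\le M+1$ and
$$\sum_vt_v\le2^L+M\sum_{j<L}\sum_{i<L}2^{i+1}\cdot L2^{-i}=O(ML^3).$$
By (1), this takes $O(M(1+2^{-b}L^3))$ pulls, as required.

Define $\tilde F(y_u)$ by replacing $c_v$ with $\hat c_v$ in (5). For $1\le j<L$, let $\mathcal U_j$ be the set of endpoints of the leaf intervals $I_w$ with $j(w)=j$. Each $u\in\mathcal U_j$ has $\min(u,1-u)\in[2^{-j-1},2^{-j}]$. Set
$$\|g\|^2=\sum_{j=1}^{L-1}2^j\max_{u\in\mathcal U_j}g(y_u)^2.$$
We return a CDF $\hat F$ that minimizes $\|\hat F-\tilde F\|$ among the CDFs that vanish at $0$, equal $1$ at $n$, and are linear between consecutive points $y_u$.

**Lemma 12.** *With probability at least $1-\delta/2$, $\|\tilde F-F\|=O(2^{-L/2})$.*

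*Proof.* Fix points $u_j\in\mathcal U_j$ and a unit vector $a\in\mathbb R^{L-1}$. Put $\alpha_v=\sum_ja_j2^{j/2}\sigma_v(u_j)$. Then
$$Z:=\sum_ja_j2^{j/2}(\tilde F-F)(y_{u_j})=\sum_t(Y_t-\mathbb EY_t),\qquad Y_t=\sum_{v\text{ probed at pull }t}\frac{\alpha_v\chi_v(X_t)}{t_v},$$
and the $Y_t$ are independent. We bound $\alpha_v$ in two cases.

*Constant strings.* Let $v$ be constant of length $d$, so that $\kappa_v\le2$. Then $\sigma_v(u_j)=0$ for $j<d$, and $\sigma_v(u_j)\le2^{d-j}$ for $j\ge d$. Hence
$$|\alpha_v|\le2^{d/2}A_d,\qquad A_d=\sum_{j\ge d}|a_j|2^{-(j-d)/2}.$$
Young's convolution inequality gives $\sum_dA_d^2=O(1)$.

*Other strings.* Let $j(v)=j$ and $|v|=j+i$ with $i\ge1$. Among the chosen points, only $u_j$ can lie in the interior of $I_v$. So $|\alpha_v|\le|a_j|2^{j/2}$, and for each pair $(j,i)$ at most one such $\alpha_v$ is nonzero.

*Variance.* As a function of $X_t$, the variable $Y_t$ is constant on each leaf. By (4), its second moment is at most twice its second moment under the leaf masses $2^{-|w|}$, for which the $\chi_v$ are orthogonal. Therefore
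$$\sum_t\mathbb EY_t^2\le\frac2M\sum_v\kappa_v2^{-|v|}\alpha_v^2\le\frac2M\Big(4\sum_dA_d^2+\sum_ja_j^2\sum_{i=1}^L\big(2^{-i}+\tfrac1L\big)\Big)=O(1/M).$$

*Range.* Only the nodes on one path contribute to $Y_t$, each by at most $\kappa_v|\alpha_v|/M$. Its constant strings contribute $O(2^{L/2}/M)$ in total. Its other strings share a single value $j(v)=j$, and they contribute at most
$$\frac{2^{j/2}}M\Big(L-j+\frac{2^{D_j-j}}L\Big)=O(2^{L/2}/M),$$
by (2).

Bernstein's inequality now gives $Z=O(\sqrt{z/M}+2^{L/2}z/M)$ with probability at least $1-e^{-z}$. Take a union bound over the at most $2^{L^2}$ choices of $(u_j)$, and over a $\frac12$-net of unit vectors of size at most $5^L$. A choice $z=O(\Lambda)$ suffices, and it gives $Z=O(2^{-L/2})$ for all of them. The norm $\|\tilde F-F\|$ is at most twice the largest such $Z$. ∎

**Completing the proof.** The linear interpolant of $F$ is a candidate for $\hat F$, so $\|\hat F-F\|\le2\|\tilde F-F\|=O(2^{-L/2})$.

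Let $x\in J_w$ for a leaf $w$ with $j(w)=j<L$. By (4), $2^{-j-2}\le F(x)\le1-2^{-j-2}$. Since $F$ and $\hat F$ are monotone,
$$|\hat F(x)-F(x)|\le e_{j+2}:=\max_{u\in\mathcal U_j}|\hat F(y_u)-F(y_u)|+2^{1-D_j}.$$
Set the remaining $e_j$ with $j\ge1$ to zero. By (2), $\sum_{j\ge1}2^je_j^2=O(2^{-L})$. On the leaves $0^L$ and $1^L$, the error is at most
$$e_0:=2^{-(L-1)/2}\|\hat F-F\|+2^{1-L}=O(2^{-L}).$$
Lemma 11 shows that the estimate is $O(2^{-L/2})$-close. ∎

### A.4 Threshold Queries

For $1\le j\le L$, put $\varepsilon_j=2^{-L/2-7j/12-2}\le2^{-j-2}$. In the block $[2^{-j-1},2^{-j}]$, choose $O(2^{-j}/\varepsilon_j)$ target levels with spacing at most $\varepsilon_j$, including both endpoints. Reflect these targets about $\frac12$. For each target $q$ in block $j$ or its reflection, we find a point $y_q$ with $|F(y_q)-q|\le\varepsilon_j$. A target shared by two blocks gets the smaller tolerance.

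By symmetry, suppose $q\le\frac12$. To flip a coin at a grid point $y$, repeat the following trial until it produces an output. With probability $\frac12$, ask whether $X\le y$, and output $1$ on a yes. Otherwise, output $0$ with probability $q$. This coin has bias $p(y)=F(y)/(F(y)+q)$, which is nondecreasing in $y$. Each trial produces an output with probability at least $q/2$.

Let $\gamma=2^j\varepsilon_j/8\le1/32$. Adjacent biases differ by at most $2^{-L-7}\le\gamma/2$. So Proposition 10 finds $y$ with $|p(y)-\frac12|\le\gamma$. Then $F(y)\le3q$, and
$$|F(y)-q|=2\,|p(y)-\tfrac12|\,(F(y)+q)\le8\gamma q\le\varepsilon_j.$$
By the Chernoff and union bounds, a budget of $O(2^{-j}\varepsilon_j^{-2}\log(n2^L/\delta))$ pulls per target makes all the searches succeed with probability at least $1-\delta$. Since $\sum_j4^{-j}\varepsilon_j^{-3}=O(2^{3L/2})$, the total cost is as claimed.

Return any distribution on $(0,n]$ whose CDF $\hat F$ satisfies the same constraints at the points $y_q$. When the searches succeed, $P$ is one such distribution.

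Add targets $0$ and $1$, with $y_0=0$ and $y_1=n$. Every $x\in(0,n]$ satisfies $y_q<x\le y_{q'}$ for some consecutive targets $q<q'$. If both lie in block $j$ or its reflection, then $F(x)$ and $\hat F(x)$ lie in $[q-\varepsilon_j,q'+\varepsilon_j]$. The error is then at most $3\varepsilon_j$, and $2^{-j-2}\le F(x)\le1-2^{-j-2}$. For the two extreme pairs, the error is at most $2^{-L}$. As $\sum_j2^j\varepsilon_j^2=O(2^{-L})$, Lemma 11 completes the proof. ∎

## Appendix B. Lower Bounds

We use the standard change-of-measure inequality (see Kaufmann et al., 2016). Suppose that a $\delta$-reliable algorithm has $\mathbb P_\nu(\tau\le N)\ge\frac12$, and that $k^*$ is not strictly best in $\nu'=(P'_k)$. The event that the algorithm stops by time $N$ and names $k^*$ has probability at least $0.49$ under $\nu$, and at most $\delta$ under $\nu'$. The chain rule and data processing give
$$\mathbb E_\nu\sum_{t\le\tau\wedge N}\mathrm{KL}(P_{a_t}W_t\,\|\,P'_{a_t}W_t)\ge0.49\log\tfrac1\delta-\log2\ge\tfrac14\log\tfrac1\delta.\tag{6}$$
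Let $\bar N_k$ be the expected number of pulls of arm $k$ up to time $\tau\wedge N$ under $\nu$. Then $\sum_k\bar N_k\le N$.

### B.1 Proof of Theorem 6 (Unquantized Variant)

The algorithm stops with probability greater than $\delta$, so $k^*$ exists. In each part, we choose radii $\Delta_j$ such that, for every $k\ne k^*$,
$$\rho(G_{k^*})>\rho(G_k)\quad\text{whenever }H(G_j,P_j)\le\Delta_j\text{ for both }j\in\{k,k^*\}.\tag{7}$$

This implies that $(\Delta_j/2)$ is separating. Indeed, take any distribution within $\Delta_k/2$ of $P_k$ and round its CDF down to a sufficiently fine fixed grid. The result dominates it, lies within $\Delta_k$ of $P_k$, and belongs to a finite set. So $\rho^+_{\Delta_k/2}(P_k)\le\rho(G_k)$ for some $G_k$ allowed in (7). The symmetric statement holds for $k^*$. Hence $T\le4\sum_j\Delta_j^{-2}$.

Below, we suppose that (7) fails. Let $\nu'$ be $\nu$ with arms $k$ and $k^*$ replaced by $G_k$ and $G_{k^*}$. Naming $k^*$ is then an error on $\nu'$.

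**(a)** Take $\Delta_j^{-2}=1000(1+\bar N_j)$. Consider the event that the algorithm names $k^*$ by time $N$, having pulled each $j\in\{k,k^*\}$ at most $10\bar N_j$ times. By Markov's inequality, it has probability at least $0.29$ under $\nu$.

The event depends on these two arms only through their first $\lfloor10\bar N_j\rfloor$ rewards. Passing to $\nu'$ changes the joint law of those rewards by at most $0.02$ in $H^2$, and hence by at most $0.2$ in total variation. So the error probability on $\nu'$ is at least $0.09>\delta$, a contradiction.

**(b)** Take $\Delta_j^{-2}=2+20N_j/\log(1/\delta)$. The event of naming $k^*$ within the budgets has probability at least $1-2\delta$ under $\nu$, and at most $\delta$ under $\nu'$. The affinity $1-H^2$ between the two laws of the budgeted rewards is therefore at most $\sqrt\delta+\sqrt{2\delta}\le\delta^{1/4}$. But affinity is multiplicative, so it is at least $\prod_{j\in\{k,k^*\}}(1-\Delta_j^2)^{N_j}\ge\delta^{1/5}$, a contradiction.

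**(c)** We first show that if $P$ is an arm's distribution, $H(P,G)\le\Delta$ and $48\Delta^2<\eta$, then some $G'$ satisfies
$$\rho(G')\ge\rho(G),\qquad\mathrm{KL}(P\|G')\le450\Delta^2.\tag{8}$$
The pointwise maximum $\tilde G=\max(G,P/2)$ has total mass $1+m$. Wherever $G<P/2$, we have $(\sqrt P-\sqrt G)^2\ge P/12$, so $m\le12\Delta^2$. Obtain $G'$ by halving the lowest $2m$ units of mass of $\tilde G$.

Then $G'\ge P/4$ and $H^2(G,G')\le m$, which gives $H(P,G')\le5\Delta$. Hence
$$\mathrm{KL}(P\|G')\le\sum_x\frac{(P(x)-G'(x))^2}{G'(x)}\le18H^2(P,G')\le450\Delta^2.$$
Moreover, $F_{G'}(x)\le F_G(x)$ whenever $F_{\tilde G}(x)\ge2m$ or $F_P(x)=0$. At any other $x$, we have $F_{G'}(x)<m$ and $0<F_P(x)<4m<\eta$.

Under the second regularity condition, no such $x$ exists, so $G\preceq G'$. Under the first, $Q_{G'}$ agrees with $\max(Q_G,Q_{G'})$ on $[\eta,1-\eta]$. In both cases $\rho(G')\ge\rho(G)$, which proves (8).

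Now take $\Delta_j^{-2}=50/\eta+4000\bar N_j/\log(1/\delta)$. Apply (8) to $G_k$, and its order-reversed version to $G_{k^*}$. Arm $k^*$ is not strictly best in the resulting instance. However, the left side of (6) is at most $\frac{900}{4000}\log(1/\delta)$, a contradiction. ∎

### B.2 Proof of Theorem 7 (Quantized Lower Bounds)

**The instance.** Take the increasing points $x_i=(i-\frac12\sqrt i)/n$ for $0\le i<n$. For distributions on these points,
$$\rho_0(G)=\max_i\{x_i-G(R<x_i)\}.$$
Arm $1$ is the point mass at $x_1=1/(2n)$. Every other arm has the uniform distribution $P_0$.

Let $\Delta^2=1/(32n)$. If $H(G,P_0)\le\Delta$, then $\sqrt{G(R<x_i)}\ge\sqrt{i/n}-\sqrt2\Delta$. This gives $G(R<x_i)\ge x_i$ for all $i$, so $\rho_0(G)\le0$. If $H(G,P_1)\le\Delta$, then $\rho_0(G)\ge x_1-2\Delta^2>0$. So the stated vector is separating, and $T\le32Kn$.

**Perturbations.** Call $f:\{0,\dots,n-1\}\to[-\frac12,\frac12]$ *admissible* if
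$$\sum_lf(l)=0\qquad\text{and}\qquad\sum_{l<i}f(l)\le-2\sqrt i\ \text{ for some }i\ge1.$$
Let $G_f(x_l)=(1+f(l))/n$. Then $\rho_0(G_f)\ge\frac32\sqrt i/n>x_1$. So giving any arm $k\ge2$ the distribution $G_f$ makes it the best arm.

Average (6) over a random admissible $f$, noting that $\mathbb E_\nu$ does not depend on $f$. Summing over $k\ge2$ gives
$$N\ge\frac{(K-1)\log(1/\delta)}{4\sup_W\mathbb E_f\,\mathrm{KL}(P_0W\|G_fW)},\tag{9}$$
where the supremum is over the allowed quantizers.

**Lemma 13.** *Let $f$ be random, with $|f|\le\frac12$ and $\sum_lf(l)=0$. Suppose that $\mathbb E\langle f,w\rangle^2\le\mu\|w\|_2^2$ for all $w\in\mathbb R^n$. Then every quantizer with at most $2^b$ outputs satisfies $\mathbb E\,\mathrm{KL}(P_0W\|G_fW)\le2^{b+1}\mu/n$.*

*Proof.* For each possible output $y$, let $w_y(l)=W(y\mid x_l)\in[0,1]$. Bounding KL by $\chi^2$ and using $G_f\ge P_0/2$ gives
$$\mathrm{KL}(P_0W\|G_fW)\le\frac2n\sum_y\frac{\langle f,w_y\rangle^2}{\|w_y\|_1}.$$
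Take expectations and use $\|w_y\|_2^2\le\|w_y\|_1$. ∎

**The term $2^{-b}L^3$.** Choose $j$ uniformly from $\{\lceil L/2\rceil,\dots,L-2\}$, a set with at least $L/3$ elements. Put $B=2^j$ and $\beta=32\sqrt B/L$. Choose $i$ uniformly from $\{2B,\dots,3B-1\}$, and let
$$f(l)=\frac\beta{l-i}\quad\text{if }\sqrt B<|l-i|\le B,\qquad f(l)=0\quad\text{otherwise}.$$
This function is supported in $[B,4B)$, sums to zero, and satisfies $|f|\le32/L\le\frac12$. It is admissible because
$$-\sum_{l<i}f(l)\ge\beta\big(\tfrac12\log B-1\big)\ge\frac{\beta L}8=4\sqrt B\ge2\sqrt i.$$

The sums $\sum_{t=1}^m\sin(t\omega)/t$ are bounded in absolute value by $2$, uniformly in $m$ and $\omega$. The Fourier transform of the kernel $t\mapsto t^{-1}\mathbf 1\{\sqrt B<|t|\le B\}$ is therefore bounded by $8$. For fixed $j$, the inner product $\langle f,w\rangle$, as a function of $i$, is $-\beta$ times the convolution of this kernel with $w\mathbf 1_{[B,4B)}$. Plancherel's theorem gives
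$$\mathbb E_i\langle f,w\rangle^2\le\frac{64\beta^2}B\sum_{B\le l<4B}w(l)^2=\frac{2^{16}}{L^2}\sum_{B\le l<4B}w(l)^2.$$
Each $l$ lies in at most two of the windows $[2^j,2^{j+2})$. Averaging over $j$ shows that Lemma 13 applies with $\mu=O(L^{-3})$. By (9), $N=\Omega(Kn2^{-b}L^3\log(1/\delta))$.

**The term $1$.** Let $f(l)=-3/\sqrt n$ for $l<n/2$, and $f(l)=3/\sqrt n$ otherwise. This is admissible with $i=n/2$, and $\mathrm{KL}(P_0\|G_f)\le18/n$. Data processing and (9) give $N=\Omega(Kn\log(1/\delta))$.

We also have $H^2(P_0,G_f)\le9/n$. So every separating vector has $\Delta_k^2<9/n$ for $k\ge2$, which proves $T=\Omega(Kn)$.

**Threshold queries.** Let $h=\lceil4\sqrt n\rceil$. Choose $i$ uniformly among the $\Theta(\sqrt n)$ multiples of $2h$ in $[n/4,3n/4]$. Let $f$ equal $-\frac12$ on $[i-h,i)$, equal $\frac12$ on $[i,i+h)$, and vanish elsewhere. This is admissible.

For a fixed threshold, the probability of a yes changes for at most one value of $i$. In that case it changes by at most $h/(2n)$, and both probabilities lie in $[\frac18,\frac78]$, so the divergence is $O(1/n)$. The average divergence is thus $O(n^{-3/2})$, and (9) gives the claim. ∎

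### B.3 Details on Remark 9 (Non-Monotone Objectives)

Let $n$ be even, let $P_0$ be uniform, and let $\rho(P)=\mathrm{TV}(P,P_0)$. Take $\rho(P_1)=\frac18$ and $P_2=P_0$. Since $\mathrm{TV}\le\sqrt2H$, we have $T=O(1)$.

With $O(n+\log(1/\delta))$ exact samples per arm, both empirical distributions are within $0.01$ of the truth in total variation, with probability at least $1-\delta$. An algorithm that stops only if the two empirical values of $\rho$ differ by more than $0.02$ is therefore $\delta$-reliable. This gives the bound on $N_\infty$.

For the lower bound, group the points into pairs. On each pair, let $f$ equal $(\frac12,-\frac12)$ or $(-\frac12,\frac12)$, independently and with equal probability. Then $\rho(G_f)=\frac14>\rho(P_1)$, and $\mathbb E\langle f,w\rangle^2\le\frac12\|w\|_2^2$. The derivation of (9) did not use monotonicity, so Lemma 13 gives $N_b=\Omega(2^{-b}n\log(1/\delta))$. ∎
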